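# Exact ensemble controllability for neural differential equations at a cost independent of the ensemble

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider differential equations whose right-hand side is a tanh network with time-dependent weights. The cost of a control is the integral of the squared weights. For networks of depth one, this cost is unbounded already for ensembles of two states in a fixed cube. We show that for depth two it has a bound that does not depend on the number of states, their separation or the dimension.

The bound extends to infinite ensembles, and controllability remains exact. With one spare coordinate, the graph of every continuous function on a cube is reached at finite cost. Without the spare coordinate this is false, and we determine the threshold: a Cantor ensemble of small dimension can be steered to every continuous target with last coordinate in a compact set $D$ if and only if $D$ has Hausdorff measure zero in dimension $2/3$. We prove the corresponding results for every depth $d_e$ and every cost exponent $1<p<2d_e$.

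## 1 Introduction

In [4], Agrachev and Sarychev observe that "*even for ensemble controllable systems, the greater is N, more complex are the controls*". We ask whether the controls must also become more expensive. We study the system

$$y'(t)=F(y(t);\theta(t)),\qquad y(t)\in\mathbb R^d,\quad t\in[0,T],\quad d\ge2, \tag{1}$$

where

$$F=F^{(d_e)}\circ\dots\circ F^{(1)},\qquad F^{(i)}(z)=W^{(i)}\sigma(A^{(i)}z+b^{(i)}),\qquad \sigma=\tanh .$$

The control $\theta$ consists of all matrices and biases. This is the model of Gugat [12], whose additional linear term is treated in Remark 2.

In [12], networks of depth $d_e=2$ steer $N$ distinct states exactly to $N$ distinct targets. The a priori bound obtained there has a constant that depends on the ensemble. It is also remarked there that trajectories with a common target could be made to meet at time $T$. Since depth one suffices for the exact controllability of finite ensembles [5, 7, 16], it is natural to ask what the second layer contributes. *Can it make the cost independent of the ensemble, and can $N$ then be infinite?*

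Finite ensembles are treated by Lie algebraic methods in [3, 9]. For autonomous shallow ReLU fields, [14] bounds the weights by $(CN\mathfrak a)^{CN}$, where $\mathfrak a$ is an aspect ratio of the data. The cost of simultaneous control for discrete ReLU networks is studied in [13]. For infinite ensembles, [3, 4] prove approximate controllability. In particular, [4, Corollary 5.2] approximates a continuous function by steering its graph. Smooth diffeomorphisms are reached exactly in [2], but with controls that are functions of the state. We know of no earlier cost bound for (1) that is independent of the ensemble, and of no earlier result that reaches all continuous graphs exactly at finite cost.

Let $|\cdot|$ be the maximum norm for vectors and the induced norm for matrices. Let $|\theta|$ be the largest of the norms $|W^{(i)}|,|A^{(i)}|,|b^{(i)}|$. With $k=2d_e$ we have

$$|F(y;\theta)|\le|\theta|,\qquad |F(y;\theta)-F(z;\theta)|\le|\theta|^k|y-z|. \tag{2}$$

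For $p>1$ the *cost* is

$$E_p(\theta)=\int_0^T|\theta(t)|^p\,dt .$$

Up to equivalence of norms, $E_2$ is the weight decay penalty.

A measurable control is *admissible* if it has finite cost and is bounded on $[0,t]$ for every $t<T$. The widths of the layers are arbitrary, but do not depend on time. For $t<T$ the flow map $Y_t$ of an admissible control is a bi-Lipschitz homeomorphism of $\mathbb R^d$. By (2), it converges uniformly to a continuous map $Y_T$ as $t\to T$. Thus every initial state has a unique trajectory on $[0,T]$.

An ensemble problem is a pair $(K,\Phi)$ with $K\subset\mathbb R^d$ compact and $\Phi:K\to\mathbb R^d$ continuous. We call $\Phi$ *reachable* if $Y_T=\Phi$ on $K$ for some admissible control. Let $\mathcal H^s$ denote Hausdorff measure. We work under either of two hypotheses.

- **(H1)** The set $K$ is *thin*, that is, $\mathcal H^{d-1}(K\times K)=0$.
- **(H2)** For some $q<d$, the projection $P$ onto the first $q$ coordinates is injective on $K$, and $P\Phi=P$ on $K$.

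Finite and countable sets are thin, and so are submanifolds of dimension less than $(d-1)/2$. In (H2), the first $q$ coordinates serve as the parameter of the ensemble. For $1<p<k$ we put

$$\beta=\frac{k-p}{k-1}\in(0,1).$$

For depth two and $p=2$ we have $\beta=2/3$.

Theorem 1 states that under (H1) or (H2), $\Phi$ is reachable whenever the values of its last coordinate form an $\mathcal H^\beta$-null set. The cost bound depends on the data only through the size of a cube that contains them. For short horizons it is asymptotically the cost of moving a single point across that cube. Theorem 2 gives the matching obstruction: $Y_T$ maps compact $\mathcal H^{d-1+\beta}$-null sets to null sets. Theorem 3 combines the two into necessary and sufficient conditions.

A standard estimate shows that none of the positive results can hold for $p\ge k$, and in particular for depth one with $p=2$. By (2) and the inequalities of Gronwall and Hölder, for $x\ne x'$ we then have

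$$\Big|\ln\frac{|Y_T(x)-Y_T(x')|}{|x-x'|}\Big|\le\int_0^T|\theta|^k\,dt\le T^{1-k/p}E_p(\theta)^{k/p}. \tag{3}$$

So for any width, only bi-Lipschitz maps are reachable, and the cost of separating two close states is unbounded.

Our construction contracts the ensemble, rearranges it while it is small, and undoes the contraction. Bauer and Maor [6] used contractions of bounded length in this way to bound the diameter of diffeomorphism groups in weak Sobolev metrics. Control by shears follows [16]. The obstruction combines a cube counting argument from tame geometry [18] with an estimate along trajectories in the spirit of Crippa and De Lellis [8]. Their assumption of bounded compression fails here, and we replace it by a stopping argument.

Section 2 constructs the contractions and uses them for approximation. Section 3 proves exact controllability, and Section 4 proves the obstruction. Section 5 works out the case of depth two with quadratic cost.

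## 2 Auxiliary flows that contract at bounded cost

From now on we assume $1<p<k$.

A *block* is a piecewise constant control with finitely many pieces on a bounded time interval. Its *map* is the flow over that interval, and its *size* is the maximum of its duration and its cost. Size is subadditive under concatenation. Reversing the order of the pieces and the sign of $W^{(d_e)}$ gives the inverse map with the same duration and cost. In Sections 2 and 3, smaller matrices are padded with zeros to the format $d\times d$.

For $R\ge1$ define the odd increasing function

$$\psi_R(s)=\sigma(R^2\sigma(\cdots R^2\sigma(Rs)\cdots))$$

with $d_e$ copies of $\sigma$. Then $R\psi_R$ is the scalar network with all weights equal to $R$ and no biases. Every argument of $\sigma$ has modulus at most $R^{k-1}|s|$. Since $\sigma'=1-\sigma^2$, the chain rule gives

$$R^{k-1}\big(1-d_e(R^{k-1}s)^2\big)\le\psi_R'(s)\le R^{k-1}. \tag{4}$$

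With $\eta=(2d_e)^{-1/2}$, it follows that

$$\psi_R(s)\ge\tfrac12\min\{R^{k-1}s,\ \eta\}\qquad(s\ge0). \tag{5}$$

We use the constants

$$C_0=\frac{2}{1-2^{p/k-1}}>4,\qquad C_1=\frac4\eta+2C_0+1 .$$

**Lemma 1.** *For $r>0$ and $R\ge1$ there is a number $\ell=\ell(r,R)$ with*

$$\ell\le\frac{2r}{\eta R}+C_0R^{-k},\qquad \lim_{R\to\infty}R\,\ell(r,R)=r, \tag{6}$$

*and with the following property. For every $n\ge0$ there is a step function $R_n^*\ge1$, defined on an interval of length at most $\ell$, such that $\int (R_n^*)^p\,dt\le R^p\ell$. If $Z_n$ is the flow map of*

$$s'=-R_n^*(t)\,\psi_{R_n^*(t)}(s)$$

*over this interval and $\zeta_n=e^{2n}Z_n$, then:*

1. *$\zeta_n'\ge c_0$ on $\mathbb R$, with $c_0>0$ independent of $n$;*
2. *$\zeta_n$ converges uniformly on $[-r,r]$.*

**Proof:** We first use the value $R$ for the time

$$\tau=\frac1R\int_{\min\{r,\ \eta R^{1-k}\}}^r\frac{ds}{\psi_R(s)} .$$

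The resulting map $Z_0$ sends $[-r,r]$ into $[-\eta R^{1-k},\eta R^{1-k}]$. It satisfies $c_0\le Z_0'\le1$ on $\mathbb R$, where $c_0=\exp(-R^k\tau)$. By (5), the integrand is at most $2/\eta$, and for fixed $s>0$ it tends to $1$ as $R\to\infty$. Hence $\ell=\tau+C_0R^{-k}$ satisfies (6).

Next, for $j=0,\dots,n-1$, we use the value $R_j=2^{j/k}R$ for the time $2R_j^{-k}$. These phases have total duration at most $4R^{-k}$. Their contribution to $\int(R_n^*)^p\,dt$ is at most

$$\sum_{j\ge0}2R_j^{p-k}=C_0R^{p-k}.$$

This proves the bounds on duration and cost.

Consider a trajectory that starts in $[-r,r]$. We claim that $|s|\le2^{-j}\eta R^{1-k}$ at the start of phase $j$. This holds for $j=0$. If it holds for $j$, then throughout that phase

$$R_j^{k-1}|s|\le2^{-j/k}\eta . \tag{7}$$

By (5) we have $|s|'\le-\frac12R_j^k|s|$. So the phase reduces $|s|$ by at least the factor $e^{-1}<1/2$, which proves the claim.

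The derivative of the map of phase $j$ is $\exp(-\int R_j\psi_{R_j}'(s(t))\,dt)$. By (4), it is at least $e^{-2}$ everywhere. By (4) and (7), it is at most $\exp(-2+4^{-j/k})$ along trajectories that start in $[-r,r]$.

Thus $\zeta_n'$ is nondecreasing in $n$, which gives the first assertion. On $[-r,r]$ it is bounded by $\exp(\sum_j4^{-j/k})$. Since $\zeta_n(0)=0$, dominated convergence gives the second assertion. ∎

For $v\in\mathbb R^d$ with $v_d=1$, let $\pi_v(y)=y-y_dv$ be the projection along $v$. In the next lemma, the size of the block depends neither on the displacement $g$ nor on the tolerance $\varepsilon$.

**Lemma 2.** *Let $S\subset\mathbb R^d$ be compact. Let $v_d=1$ and $|v|\le2$, and assume that $\pi_v$ is injective on $S$. Let $c\in\mathbb R$, $0<r\le1$ and $g\in C(S)$ satisfy*

$$y_d,\ y_d+g(y)\in[c-r,c+r]\qquad\text{whenever } g(y)\ne0 .$$

*Then for every $\varepsilon>0$ there is a block of size at most $C_1(2+|c|)^pr^\beta$ whose map $\Psi$ moves all points parallel to $v$ and satisfies*

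$$|\Psi(y)-y-g(y)v|\le\varepsilon\qquad(y\in S).$$

*If $S$ is finite, one can take $\varepsilon=0$.*

**Proof:** Apply Lemma 1 with $R=r^{-1/(k-1)}$, so that $r/R=R^{-k}$ and $R^{p-k}=r^\beta$. The field

$$-v\,R_n^*(t)\,\psi_{R_n^*(t)}(y_d-c)$$

is a network with $|\theta(t)|\le(2+|c|)R_n^*(t)$. It preserves $\pi_v(y)$ and acts on $s=y_d-c$ by $Z_n$. By (6), this block and its reversal have total size at most $(C_1-1)(2+|c|)^pr^\beta$.

Since $\pi_v$ is a homeomorphism of $S$ onto its image, the formula

$$h_n(\pi_v y)=\zeta_n(y_d-c+g(y))-\zeta_n(y_d-c)$$

defines continuous functions on $\pi_v(S)$. They vanish where $g$ vanishes. Elsewhere, both arguments of $\zeta_n$ lie in $[-r,r]$. Hence $h_n$ converges uniformly to a continuous function $h$.

The function $\psi_1$ is continuous and has distinct finite limits at $\pm\infty$. By Cybenko's theorem [10], the functions $\psi_1(a\cdot z+b)$ span a dense subspace of the continuous functions on any compact set. We fix a finite sum

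$$\tilde h(z)=\sum_l w_l\,\psi_1(a_l\cdot z+b_l),\qquad |h-\tilde h|\le c_0\varepsilon/4\ \text{ on }\pi_v(S),$$

before choosing $n$.

For each $l$ in turn, use the field $\operatorname{sign}(w_l)\,v\,\psi_1(a_l\cdot\pi_v(y)+b_l)$ for the time $e^{-2n}|w_l|$. These fields are networks of depth $d_e$ that do not depend on $n$, and they preserve $\pi_v(y)$. We obtain a block of size $O(e^{-2n})$ whose map is the shear

$$y\mapsto y+e^{-2n}\,\tilde h(\pi_vy)\,v .$$

Choose $n$ so large that this size is at most $r^\beta$ and $|h_n-h|\le c_0\varepsilon/4$.

Now concatenate the contraction, the shear and the reversed contraction. For $y\in S$, the final value $s^*$ of the coordinate $s$ satisfies $\zeta_n(s^*)=\zeta_n(s)+\tilde h(\pi_vy)$. Since $\zeta_n'\ge c_0$ on all of $\mathbb R$, we get

$$|s^*-s-g(y)|\le c_0^{-1}\,|\tilde h(\pi_vy)-h_n(\pi_vy)|\le\varepsilon/2 .$$

As $|v|\le2$, this is the required estimate.

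If $S$ is finite, we fix a basis of $C(\pi_v(S))$ consisting of functions $\psi_1(a_l\cdot z+b_l)$, and take $\tilde h=h_n$. The coefficients remain bounded because $h_n$ converges. The shear therefore still has size $O(e^{-2n})$, and the error vanishes. ∎

### 2.1 Approximation in a union of slabs

We now allow displacements in all directions.

**Lemma 3.** *Let $(S,\Phi)$ satisfy (H1) or (H2), and put $\delta=\max_S|\Phi(y)-y|$. Let $c_l\in[-\rho,\rho]$ and $r_l\in(0,1]$, $l=1,\dots,M$, be such that every $y\in S$ satisfies*

$$|y_d-c_l|+2d\delta<r_l \tag{8}$$

*for at least one $l$. Then for every $\varepsilon>0$ there is a block of size at most*

$$C_1\,d\,(2+\rho)^p\sum_l r_l^\beta$$

*whose map satisfies $|\Psi-\Phi|\le\varepsilon$ on $S$. In the case (H2), also $P\Psi=P$.*

**Proof:** We may assume $\delta>0$. Put $u_i=e_i+e_d$ for $i<d$ and $u_d=e_d$. Expansion in this basis gives

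$$\Phi(y)-y=\sum_i g_i(y)u_i,\qquad \sum_i|g_i(y)|\le(2d-1)\delta .$$

Let $(\chi_l)$ be a continuous partition of unity on $S$ subordinate to the open sets given by (8). List the $dM$ terms $\chi_lg_iu_i$ as $\hat g_j\hat u_j$, and put $\varepsilon'=\min\{\varepsilon,\delta\}/(dM)$. Starting from $\Psi_0=\mathrm{id}$, we construct blocks whose maps satisfy

$$\Big|\Psi_j(y)-y-\sum_{i\le j}\hat g_i(y)\hat u_i\Big|\le j\varepsilon'\qquad(y\in S). \tag{9}$$

Suppose that $\Psi_{j-1}$ has been constructed, and let $S'=\Psi_{j-1}(S)$. We first choose a direction $v$ such that $\pi_v$ is injective on $S'$.

In the case (H1), $S'$ is thin, being a Lipschitz image of $S$. The directions for which injectivity fails are the values of the locally Lipschitz map

$$(y,z)\mapsto\frac{y-z}{y_d-z_d},\qquad y,z\in S',\quad y_d\ne z_d .$$

They form a null set in the hyperplane $\{v_d=1\}$. We can therefore choose $v$ with $|v-\hat u_j|\le\varepsilon'/(4d\delta)$.

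In the case (H2), $g_i=0$ for $i\le q$, and we skip these terms. For the others we have $P\hat u_j=0$, and we take $v=\hat u_j$. The first $q$ coordinates then never change, and they separate the points of $S'$. So $\pi_v$ is injective on $S'$.

Let $l$ be the index that belongs to $\hat g_j$. By (9), the last coordinates of $\Psi_{j-1}(y)$ and of $\Psi_{j-1}(y)+\hat g_j(y)v$ differ from $y_d$ by at most $2d\delta$. If $\hat g_j(y)\ne0$, both lie in $[c_l-r_l,c_l+r_l]$ by (8). Hence Lemma 2 applies to $S'$ with $g=\hat g_j\circ\Psi_{j-1}^{-1}$ and tolerance $\varepsilon'/2$. Appending its block gives (9) for $j$, since $|\hat g_j|\,|v-\hat u_j|\le\varepsilon'/2$.

We take $\Psi=\Psi_{dM}$. Each slab is used at most $d$ times, which gives the bound on the size. ∎

## 3 Exact ensemble control at uniform cost

With $\ell$ from Lemma 1, define

$$\Gamma(\rho,T)=\rho^\beta+\inf\big\{2R^p\ell(\rho,R):\ R\ge1,\ 2\ell(\rho,R)<T\big\}.$$

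This function depends only on $p$ and $d_e$. We can now state the main controllability result.

**Theorem 1.** *Let $d\ge2$, $1<p<2d_e$ and $\rho,T>0$. Let $(K,\Phi)$ satisfy (H1) or (H2), and assume that*

$$K\cup\Phi(K)\subset[-\rho,\rho]^d,\qquad \mathcal H^\beta(\Phi_d(K))=0 .$$

*Then there is an admissible control with $d\times d$ matrices such that*

$$Y_T=\Phi\ \text{ on }K,\qquad E_p(\theta)<\Gamma(\rho,T).$$

*If $K$ is finite and $\Phi$ is injective, the control can be chosen as a single block. Moreover, with $C=C(p,d_e)$,*

$$\Gamma(\rho,T)\le C\Big(\rho^\beta+\rho+\frac{\rho^p}{T^{p-1}}\Big),\qquad \lim_{T\to0}T^{p-1}\,\Gamma(\rho,T)=(2\rho)^p. \tag{10}$$

If $K$ is finite or countable, both (H1) and the condition on $\Phi_d(K)$ hold automatically.

**Proof:** Fix $R\ge1$ and $\kappa>0$ such that $\ell=\ell(\rho,R)$ satisfies

$$2\ell+2\kappa\le T,\qquad 2R^p\ell+2\kappa<\Gamma(\rho,T).$$

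*1. Approximate control.* We claim that for every $\varepsilon>0$ there is a block of duration at most $2\ell+\kappa$ and cost at most $2R^p\ell+\kappa$ whose map is within $\varepsilon$ of $\Phi$ on $K$.

Apply Lemma 1 with $r=\rho$ in all coordinates at once. The matrices are $\pm R_n^*(t)$ times the identity, so $|\theta(t)|=R_n^*(t)$. The map $\mathbf Z$ of this block sends $[-\rho,\rho]^d$ onto $[-\delta_n,\delta_n]^d$, where $\delta_n=Z_n(\rho)\to0$.

The pair $(\mathbf Z(K),\mathbf Z\circ\Phi\circ\mathbf Z^{-1})$ inherits (H1) or (H2). It satisfies (8) with the single slab $c_1=0$, $r_1=(4d+2)\delta_n$. Fix $n$ so large that $r_1\le1$ and the bound in Lemma 3 is at most $\kappa$. Apply that lemma with tolerance $\varepsilon/\operatorname{Lip}(\mathbf Z^{-1})$, and then reverse the contraction. This proves the claim. In the case (H2), the resulting map preserves the first $q$ coordinates.

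*2. Exact control.* Put $D=\Phi_d(K)$. For each $j\ge1$, cover this compact null set by finitely many open intervals with centers $c_l\in[-\rho,\rho]$ and radii $r_l\le1$ such that

$$C_1\,d\,(2+\rho)^p\sum_l r_l^\beta\le2^{-j}\kappa .$$

By compactness, there is $\varepsilon_j\in(0,2^{-j})$ such that every $s\in D$ satisfies

$$|s-c_l|+(2d+1)\varepsilon_j<r_l$$

for some interval of the $j$-th cover.

Step 1 gives a block with map $\Psi_1$ such that $|\Psi_1-\Phi|\le\varepsilon_1$ on $K$. Suppose that we have reached a map $\Psi_j$ with $|\Psi_j-\Phi|\le\varepsilon_j$ on $K$, and with $P\Psi_j=P$ in the case (H2). Then the pair $(\Psi_j(K),\Phi\circ\Psi_j^{-1})$ satisfies the assumptions of Lemma 3 for the $j$-th cover. Appending a block of size at most $2^{-j}\kappa$ therefore gives $\Psi_{j+1}$ with the same properties.

The concatenation of all these blocks has duration $T'\le T$ and cost less than $\Gamma(\rho,T)$. We precede it by the zero control for the time $T-T'$. The switching times can then accumulate only at $T$, so the control is admissible. On $K$ we have $Y_T=\lim_j\Psi_j=\Phi$.

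*3. Finitely many distinct targets.* Let $K$ have $N$ elements and let $\Phi$ be injective. Choose a basis $v_1,\dots,v_d$ with last coordinates $1$ and norms at most $2$, such that each $\pi_{v_i}$ is injective on $\Phi(K)$.

After Step 1, expand the $N$ remaining errors in this basis. Remove the $Nd$ components one at a time by the exact form of Lemma 2, with $g$ supported at one point. All intermediate states are within $O(\varepsilon)$ of their targets. Hence, for small $\varepsilon$, the projections remain injective and slabs of radius $O(\varepsilon)$ suffice. The total size is $O(\varepsilon^\beta)$, which is at most $\kappa$ for small $\varepsilon$. This replaces Step 2.

*4. Proof of (10).* Take $R=\max\{1,\ \rho^{-1/(k-1)},\ C_1\rho/T\}$. Then $R^{-k}\le\rho/R$, and (6) gives

$$2\ell<C_1\rho/R\le T,\qquad 2R^p\ell\le C_1\rho R^{p-1}.$$

This yields the first assertion.

For the second, fix $\rho'>\rho$ and take $R=2\rho'/T$. By (6), we have $2\ell<T$ for small $T$. Hence $\Gamma\le\rho^\beta+(2\rho')^pT^{1-p}$ for such $T$. Conversely, moving a single point over the distance $2\rho$ requires

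$$2\rho\le\int_0^T|\theta|\,dt\le T^{1-1/p}E_p(\theta)^{1/p}.$$

So $\Gamma\ge(2\rho)^pT^{1-p}$, and the limit follows. ∎

**Remark 1.** For $T\le1$, the first bound in (10) has the optimal order for every width. Indeed, interpolation between the two estimates in (2) gives

$$|F(y;\theta)-F(z;\theta)|\le2^\beta|\theta|^p|y-z|^{1-\beta}.$$

Hence merging two states at distance $2\rho$ costs at least $\rho^\beta/\beta$. Step 4 supplies the lower bound $(2\rho)^pT^{1-p}$, and $\rho\le\rho^\beta+\rho^p$. Up to a constant factor, the worst case thus occurs for an ensemble with one or two elements.

**Remark 2.** The controls can be made smooth on $[0,T)$, and on $[0,T]$ in the case of a single block. On each piece, multiply $W^{(d_e)}$ by a smooth function with support in the interior, mean value $1$ and values in $[0,1+\epsilon]$. Cut off the other parameters outside this support. The map of the piece does not change, and its cost grows at most by the factor $(1+\epsilon)^p$.

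The system $y'=Ly+F$ of [12] reduces to (1) by the substitution $x=e^{(T-t)L}y$. Only $A^{(1)}$ and $W^{(d_e)}$ change, and $K$ is replaced by $e^{TL}K$. Thus in the case (H1), exact controllability holds for every matrix $L$, with a cost bound that also depends on $T|L|$. Theorem 2 below carries over as well.

**Remark 3.** In (H1), measure zero cannot be replaced by finite measure. If $K$ consists of two linked circles in $\mathbb R^3$, then $\mathcal H^2(K\times K)<\infty$. The circles cannot be steered to two distinct points, since a homeomorphism $Y_t$ would have to move them into disjoint balls.

## 4 The obstruction and the exact threshold

We now show that the exponent $\beta$ in Theorem 1 cannot be increased. Put

$$\gamma=d-1+\beta .$$

Fix arbitrary widths and a number $M\ge1$. In this section, the constants $C$ may depend on these and on $d,d_e,p$, but not on $\theta$.

Let $\mathcal Q_r$ be the set of closed cubes of the grid $r\mathbb Z^d$ that meet $[-M,M]^d$. We write $3Q$ for the concentric cube with three times the side length, and $\operatorname{osc}_Uf=\sup_Uf-\inf_Uf$.

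**Lemma 4.** *Let $f$ be a component of $F(\cdot;\theta)$ or a first partial derivative of a component. Then*

$$\sum_{Q\in\mathcal Q_r}\operatorname{osc}_{3Q}f\le C\,\|f\|_\infty\,r^{1-d}\qquad(0<r\le1).$$

**Proof:** The oscillation on $3Q$ is at most the sum of the oscillations on its $3^d$ grid cubes. After enlarging $M$, it therefore suffices to prove the estimate with $Q$ in place of $3Q$.

The real field with exponentiation is o-minimal [17]. In an o-minimal structure, the members of a definable family have a uniformly bounded number of connected components [11, Chapter 3]. The function $f$ is definable in $(\theta,y)$. Hence there is a bound, independent of $\theta$, $\lambda$ and the affine subspace $V$, for the number of components of $V\cap\{f=\lambda\}$.

Let $\lambda$ differ from the values of $f$ at the vertices of the cubes. If $Q$ meets $\{f=\lambda\}$, choose a closed face of $Q$ of least dimension that meets this set. The face may be $Q$ itself, and its dimension is at least one. The level set avoids the relative boundary of the face. So the relative interior contains a whole component of $V\cap\{f=\lambda\}$, where $V$ is the affine hull of the face.

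There are at most $Cr^{1-d}$ such subspaces $V$. The subspace and the component determine the face, and each face belongs to at most $2^d$ cubes. Thus the level set meets at most $Cr^{1-d}$ cubes. Integration over $|\lambda|\le\|f\|_\infty$ gives the assertion. ∎

Define the lower semicontinuous function

$$\Lambda(y;\theta)=\sup_{z\ne y}\frac{|F(z;\theta)-F(y;\theta)|}{|z-y|}.$$

It can be as large as $|\theta|^k$. Its average over a $\gamma$-dimensional measure is only of order $|\theta|^p$.

**Lemma 5.** *Let $\nu$ be a Borel measure on $[-M,M]^d$ with $\nu(U)\le a(\operatorname{diam}U)^\gamma$ for all Borel sets $U$. Then*

$$\int\Lambda(y;\theta)\,d\nu(y)\le C\,a\,\max\{1,|\theta|\}^p .$$

**Proof:** Put $R=\max\{1,|\theta|\}$, and let $J\ge0$ be the integer with $2^J\le R^{k-1}<2^{J+1}$. Let $Q_j(y)\in\mathcal Q_{2^{-j}}$ be the closure of the half-open grid cube that contains $y$. For $f$ as in Lemma 4 we have

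$$\int\operatorname{osc}_{3Q_j(y)}f\,d\nu(y)\le C\,a\,2^{-j\gamma}\,2^{j(d-1)}\|f\|_\infty=C\,a\,2^{-j\beta}\|f\|_\infty . \tag{11}$$

We bound the quotient in the definition of $\Lambda$ in three ranges.

- If $|z-y|>1$, it is at most $2R$.
- If $2^{-j-1}<|z-y|\le2^{-j}$ with $0\le j<J$, it is at most $2^{j+1}\sum_i\operatorname{osc}_{3Q_j(y)}F_i$.
- If $|z-y|\le2^{-J}$, it is at most $\sum_{i,l}\sup_{3Q_J(y)}|\partial_lF_i|$.

In the last range, the mean value theorem on an edge of $Q=Q_J(y)$ gives

$$\sup_{3Q}|\partial_lF_i|\le2^J\operatorname{osc}_{3Q}F_i+\operatorname{osc}_{3Q}\partial_lF_i .$$

By (2), $\|F_i\|_\infty\le R$ and $\|\partial_lF_i\|_\infty\le R^k$. Hence (11) yields

$$\int\Lambda\,d\nu\le Ca\Big(R+R\sum_{j=0}^J2^{j(1-\beta)}+R^k2^{-J\beta}\Big)\le Ca\big(R^{1+(k-1)(1-\beta)}+R^{k-(k-1)\beta}\big).$$

Both exponents equal $p$. ∎

We use Frostman's lemma [15, Theorem 8.8]: a compact set has positive $\mathcal H^s$-measure if and only if it carries a Borel probability measure $\mu$ with $\mu(U)\le a(\operatorname{diam}U)^s$ for some $a$ and all Borel sets $U$.

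**Theorem 2.** *Let $1<p<2d_e$, and let $\theta$ be an admissible control of any width. If $K\subset\mathbb R^d$ is compact and $\mathcal H^{d-1+\beta}(K)=0$, then $\mathcal H^{d-1+\beta}(Y_T(K))=0$.*

**Proof:** Suppose not. Let $\mu$ be a Frostman measure on $Y_T(K)$ with exponent $\gamma$ and constant $a$. Since $\int_0^T|\theta|\,dt<\infty$, we can choose $M$ so that every trajectory that meets $Y_T(K)$ stays in $[-M,M]^d$.

For $t\le s<T$, put $X_{t,s}=Y_t\circ Y_s^{-1}$ and

$$H_s(t,y)=\int_t^s\Lambda(X_{\tau,s}(y);\theta(\tau))\,d\tau .$$

Gronwall's inequality gives, for all $y$ and $z$,

$$e^{-H_s(t,y)}|y-z|\le|X_{t,s}(y)-X_{t,s}(z)|\le e^{H_s(t,y)}|y-z|. \tag{12}$$

The exponent involves only the trajectory through $y$.

Let $\nu_{t,s}$ be the image under $X_{t,s}$ of the restriction of $\mu$ to $\{y:H_s(t,y)\le1\}$. By the first inequality in (12), the preimage of a set $U$ within this set has diameter at most $e\operatorname{diam}U$. Hence

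$$\nu_{t,s}(U)\le a\,e^\gamma(\operatorname{diam}U)^\gamma ,$$

and Lemma 5 applies to $\nu_{t,s}$.

The function $t\mapsto H_s(t,y)$ is continuous and nonincreasing, and it vanishes at $t=s$. For $t_0<s$, Fubini's theorem therefore gives

$$\int\min\{1,H_s(t_0,y)\}\,d\mu(y)=\int_{t_0}^s\!\int\Lambda(z;\theta(t))\,d\nu_{t,s}(z)\,dt\le Ca\int_{t_0}^T\max\{1,|\theta|\}^p\,dt .$$

Fix $t_0<T$ so that the right-hand side is at most $1/2$, and choose $s_n\in(t_0,T)$ with $s_n\to T$. The sets

$$B_n=\{y\in Y_T(K):H_{s_n}(t_0,y)\le1\}$$

have $\mu$-measure at least $1/2$. So does the set $B$ of points that belong to infinitely many $B_n$.

Let $x,x'\in K$ with $y=Y_T(x)\in B$. Pass to a subsequence with $y\in B_n$, and put $\xi_n=X_{t_0,s_n}(y)$. The second inequality in (12), with $z=Y_{s_n}(x)$, gives

$$|\xi_n-Y_{t_0}(x)|\le e\,|y-Y_{s_n}(x)|\to0 .$$

The first inequality, with $z=Y_{s_n}(x')$, gives $|y-Y_{s_n}(x')|\le e\,|\xi_n-Y_{t_0}(x')|$. In the limit we obtain

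$$|Y_T(x)-Y_T(x')|\le e\,|Y_{t_0}(x)-Y_{t_0}(x')| .$$

Since $Y_{t_0}$ is Lipschitz, $Y_T$ is Lipschitz on $K\cap Y_T^{-1}(B)$. This set is $\mathcal H^\gamma$-null, and therefore so is its image $B$. The Frostman bound now gives $\mu(B)=0$, a contradiction. ∎

**Theorem 3.** *Let $1<p<2d_e$ and $T>0$.*

1. *Let $K\subset\mathbb R^d$ be thin and homeomorphic to the Cantor set, and let $D\subset\mathbb R$ be compact. All continuous maps $K\to\mathbb R^{d-1}\times D$ are reachable if and only if $\mathcal H^\beta(D)=0$.*
2. *Let $q,m\ge1$ and $d\ge q+m$. The map*
$$(x,0,0)\mapsto(x,f(x),0)\in\mathbb R^q\times\mathbb R^m\times\mathbb R^{d-q-m},\qquad x\in[0,1]^q,$$
*is reachable for every continuous $f:[0,1]^q\to\mathbb R^m$ if and only if $d\ge q+m+1$. In that case the cost can be kept below $\Gamma(\max\{1,\|f\|_\infty\},T)$.*

**Proof:** Both conditions are sufficient by Theorem 1, with (H1) and (H2) respectively. In the second case $\Phi_d=0$.

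For the necessity in 1, suppose that $\mathcal H^\beta(D)>0$. The product of Lebesgue measure with a Frostman measure on $D$ shows that $\mathcal H^\gamma([0,1]^{d-1}\times D)>0$. Every nonempty compact metric space is a continuous image of the Cantor set. Hence there is a continuous map of $K$ onto $[0,1]^{d-1}\times D$. Since thin sets are $\mathcal H^\gamma$-null, Theorem 2 shows that this map is not reachable.

For the necessity in 2, let $d=q+m$. The initial set has dimension $q\le d-1<\gamma$. A fractional Brownian field $[0,1]^q\to\mathbb R^m$ with Hurst index $h\in(0,1)$ is almost surely continuous, and its graph almost surely has Hausdorff dimension $\min\{q/h,\ q+m(1-h)\}$, see [1]. For small $h$ this exceeds $\gamma$. By Theorem 2, such a graph is not reachable. ∎

## 5 Example: Depth two with quadratic cost

Let $d_e=2$, $p=2$ and $T=1$. Then $k=4$, $\eta=1/2$ and $\beta=2/3$.

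The effect of the second layer is already visible for two states with a common target. Put $R(t)=(1-t)^{-1/4}$ and consider

$$y'=-\frac{\psi_{R(t)}(y_1)}{\psi_{R(t)}(1-t)}\,e_1 .$$

The trajectories $\pm(1-t)e_1$ solve this equation and meet at $t=1$. The three inner weights equal $R(t)$. By (5), the outer weight has modulus at most $4R(t)$. Hence

$$E_2(\theta)\le16\int_0^1(1-t)^{-1/2}\,dt=32 .$$

The product of the four weights is of order $1/(1-t)$ and is not integrable. More generally, Theorem 1 and (3) show that the merging of trajectories mentioned in [12] is possible at finite cost exactly when $p<2d_e$.

Next let $D$ be the self-similar Cantor set with two pieces of ratio $\lambda<1/2$. It has positive finite measure in dimension $\ln2/\ln(1/\lambda)$. By Theorem 3, a thin Cantor ensemble can be steered to all continuous targets in $\mathbb R^{d-1}\times D$ if and only if

$$\lambda<2^{-3/2}\approx0.354 .$$

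Thus $\lambda=1/3$ is allowed and $\lambda=3/8$ is not.

Finally, a segment in $\mathbb R^4$ is thin. It can be steered exactly to every continuous parametrized curve in $\mathbb R^3\times\{0\}$, including a Peano curve that fills a three-dimensional cube. No admissible control steers it onto a curve that fills a four-dimensional cube.

## 6 Conclusion

With quadratic cost, depth one reaches only bi-Lipschitz maps. Depth two steers all finite ensembles in a cube within one fixed budget. With one spare coordinate, the same budget suffices to reach every continuous graph in that cube exactly.

This has two consequences for training. First, above this budget, weight decay alone does not limit how many arbitrarily labeled samples can be fitted. Second, for distinct targets one can steer on $[0,1]$ and then switch the control off. The infimum of the control cost plus the time integral of the mean squared tracking error is therefore bounded uniformly in both $T\ge1$ and $N$. A bound of this kind is the usual starting point for the turnpike analysis proposed in [12].

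Our controls have high, short peaks. By (3) this cannot be avoided for ensembles with small separation, so the bound on the supremum norm in [12] cannot be made uniform. We have not described all reachable maps. In particular, we do not know whether for thin $K$ the necessary condition $\mathcal H^{d-1+\beta}(\Phi(K))=0$ is also sufficient.
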